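# Minimal Noise Injection for Time Series Data Modeled by Diffusions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The randomness already present in meter data has been proposed as a substitute for injected noise. We determine how much noise is still needed when the whole series is released. The loads follow a known smooth, nondegenerate stochastic differential equation. The mechanism sees all loads, and the meter reads one function of them continuously. Cost is the root mean square $L^2$ norm of the injection, and all results concern small injections. For one load with constant volatility $\sigma$ and Lipschitz drift, $(\alpha,\epsilon)$ Rényi privacy for a shock of sensitivity $\Delta$ costs $(1+o(1))\alpha\Delta^2/(4\sigma\epsilon)$ as $\epsilon,\Delta^2/\epsilon\to0$. This optimum is attained without external randomness. For several loads, the answer depends on the depth $k$ of the secret: the reading has depth one, its volatility has depth two, and so on. Near a state satisfying a rank condition, and for $\epsilon\le1$, the optimal cost has order $(\Delta/\sqrt\epsilon)^{2^k}$. When a quantity of finite depth $k$ must be protected at typical times, cost $D$ buys an inference error of order exactly $D^{1/(2^k-1)}$ against attackers allowed a bounded list of guesses. Both orders are attained in real time. For $k\ge2$, noise independent of the data misses both by a polynomial factor.**

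***Index Terms*—Privacy Preserving, Stochastic Differential Equation, Rényi Differential Privacy, Load Disaggregation**

## Nomenclature

| Symbol | Meaning |
|---|---|
| RDP | Rényi differential privacy |
| SDE | stochastic differential equation |
| $X,\ f(X)$ | loads and meter reading |
| $Y,\ N$ | released series and injection |
| $\Delta,\ D$ | sensitivity and cost |
| $\mathcal G_j,\ r_j$ | observables of level $j$ and their rank |
| $T,\ \tau_j$ | window length and time scale of level $j$ |

## I. Introduction

Meter data are useful because they describe consumers in detail, and they are sensitive for the same reason. The usual protection is noise, which reduces accuracy and wears any storage device that produces it. Wang and Wu [1] proposed to model the load by an SDE and let its own randomness do part of the work. They studied the RDP of a sample taken some time after a shock, and compared mechanisms by the norm of the injected noise.

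How small can this norm be? Bounds for late samples do not answer the question, because an attacker who receives the whole series can read the early ones. Inherent randomness can also work against the consumer. If the size of the fluctuations depends on the loads, then the volatility of the total is a second measurement of them, and the volatility of that volatility is a third. A mechanism must deal with all of these measurements at once.

### A. Related Works

Three lines of research are close to ours. The first obtains privacy from the attacker's uncertainty about the data, as in noiseless privacy [3] and Pufferfish privacy [4]. The SDE approach of [1] belongs here, and so does our attacker model.

The second optimizes mechanisms. Noise independent of the data has been studied for linear systems and their initial states [5], [6], and recent work optimizes the covariance of such noise [7]. Privacy–distortion problems have explicit solutions for Gaussian loads [8] and information-theoretic characterizations against hypothesis tests [9]. For Markov data, they lead to dynamic programs [10], [11]. We know of no earlier matching bounds over all mechanisms for nonlinear diffusions.

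The third recovers hidden states from fluctuations. Picard [12] used the quadratic variation of the observation in filtering; see also [13] and, for general criteria of exact recovery, [14]. Vetter [15] estimated the volatility of volatility at the optimal rate. Our hierarchy of observables iterates this idea. In those works the observation channel is fixed. Here it is chosen to defeat the estimator and may depend on the entire path.

We also borrow two devices: Zhou's correction of realized variance by adjacent increments [16], and F.-Y. Wang's coupling with a gain that diverges at a terminal time [17].

### B. Our Contributions

We assume a known smooth, nondegenerate model and a mechanism that sees the loads. For small injections we prove the following.

- *Exact Cost for One Load:* For constant volatility and Lipschitz drift, Theorem 1 gives the optimal cost of hiding a shock, including its constant, as $\epsilon,\Delta^2/\epsilon\to0$. Independent noise costs at least twice as much asymptotically.
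- *Optimal Order at Every Depth:* Under a local rank condition and for $\epsilon\le1$, Theorem 2 gives the order $(\Delta/\sqrt\epsilon)^{2^k}$. Its lower bound covers nonlinear and biased mechanisms, including those that see the future.
- *Privacy–Distortion Law:* For quantities of finite depth $k$ and bounded lists of guesses, Theorem 3 gives the optimal inference error $D^{1/(2^k-1)}$ at a typical time.

Section II fixes the model. Sections III and IV treat shocks and disaggregation. Section V computes depths for a meter that adds its loads, and Section VI concludes. Proofs are in the Appendix.

## II. The Preliminaries

### A. Stochastic Differential Equation

The loads take values in an open set $\mathcal X\subset\mathbb R^n$ and satisfy

$$dX_t=b(t,X_t)\,dt+\sigma(X_t)\,dW_t,\qquad 0\le t\le1. \tag{1}$$

The matrix $\sigma$ is smooth and invertible. The drift is continuous, and locally Lipschitz in $x$ uniformly in $t$. The meter function $f:\mathcal X\to\mathbb R$ is smooth with $\nabla f\neq0$. We assume that solutions stay in $\mathcal X$, and that $\mathbb E f(X_t)^4$ is bounded uniformly over $t$, starting times, and starting points in any compact set.

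**Definition 1.** *(Observables) Let $\Gamma(g,g')=\nabla g\cdot\sigma\sigma^{\mathsf T}\nabla g'$, and put*

$$\mathcal G_0=\emptyset,\qquad \mathcal G_1=\{f\},\qquad \mathcal G_{j+1}=\mathcal G_j\cup\{\Gamma(g,g'):g,g'\in\mathcal G_j\}\quad(j\ge1).$$

*Let $r_j(x)$ be the dimension of the span of $\{\nabla g(x):g\in\mathcal G_j\}$.*

**Remark:** $\Gamma(g,g')(X_t)$ is the covariation rate of $g(X)$ and $g'(X)$. The hierarchy does not involve the drift.

### B. Privacy Preserving Mechanism

**Definition 2.** *(Mechanism) A mechanism is a randomized map from the path $X$ to a series $Y$ on $[0,1]$. Its injection is $N=Y-f(X)$, and its cost is $(\mathbb E\int_0^1N_t^2dt)^{1/2}$. If $X_0$ ranges over a set, we take the supremum of the cost over that set. A mechanism is real-time if $Y_t$ depends only on private coins and on $X$ up to time $t$. It is independent if $N$ is independent of $X$ and has a law that does not depend on $X_0$.*

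As in [1], a shock occurs at time $0$, and the secret is the resulting state $X_0=x$. Let $P_x$ be the law of the whole series $Y$. The attacker knows the model and the mechanism, but not $W$ or the private coins.

**Definition 3.** *(Privacy) States $x,x'$ are $(\Delta,k)$-neighbors if $|x-x'|\le\Delta$ and $g(x)=g(x')$ for all $g\in\mathcal G_{k-1}$. For $\alpha>1$, a mechanism is $(\alpha,\epsilon)$ RDP [2] for these neighbors if every such pair satisfies*

$$\frac1{\alpha-1}\log\int\Big(\frac{dP_x}{dP_{x'}}\Big)^{\alpha}dP_{x'}\le\epsilon ,$$

*where the left side is infinite unless $P_x\ll P_{x'}$.*

**Remark:** For $k=1$, all nearby states are protected. For $k=2$, the reading is public and its division among appliances is secret. Larger $k$ makes further observables public.

Below, $c$ and $C$ denote positive constants that may change from line to line.

## III. Mechanism for Shocks

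### A. A Single Load

Let $\mathcal X=\mathbb R$ and $f(x)=x$. Let $\sigma>0$ be constant and $b$ globally Lipschitz in $x$. This includes the Smoluchowski dynamics of [1] with a Lipschitz force.

Put $v=\alpha\Delta^2/(2\epsilon)$ and $\tau=v/(2\sigma^2)$, and let $h$ be $e^{-t/\tau}$ normalized in $L^2[0,1]$. Recover $W$ from $X$ and release

$$Y_0=X_0+\sqrt v\,\xi,\qquad dY_t=b(t,Y_t)dt+\sigma\,(dW_t-\xi h(t)dt),\qquad \xi=\int_0^1h\,dW. \tag{2}$$

**Theorem 1.** *In this scalar model, let $X_0$ range over a compact interval of positive length, and fix $\alpha>1$. As $\epsilon\to0$ and $\Delta^2/\epsilon\to0$, the least cost of $(\alpha,\epsilon)$ RDP for $(\Delta,1)$-neighbors is*

$$(1+o(1))\,\frac{\alpha\Delta^2}{4\sigma\epsilon}.$$

*Mechanism (2) attains it. Every independent mechanism with this guarantee costs at least $2-o(1)$ times as much.*

**Remark:** Mechanism (2) is a deterministic function of the data. It removes one Gaussian coordinate from the inherent noise and uses that coordinate to mask the shock. It is not real-time, unlike the mechanisms below.

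### B. Several Loads behind One Meter

**Theorem 2.** *Fix $\alpha>1$ and $k\ge1$. Suppose that $r_1,\dots,r_{k-1}$ are constant near $x_*$, and that $r_k(x_*)>r_{k-1}(x_*)$. There are a neighborhood $\mathcal U$ of $x_*$ and constants $c,C$ with the following property. Let $0<\epsilon\le1$ and $s=\Delta/\sqrt\epsilon\le c$. Among mechanisms that are $(\alpha,\epsilon)$ RDP for $(\Delta,k)$-neighbors in $\mathcal U$:*

*(a) some real-time mechanism has cost at most $Cs^{2^k}$;*

*(b) every mechanism has cost at least $cs^{2^k}$;*

*(c) if $k\ge2$, every independent mechanism has cost at least $cs^{(7/8)2^k}$.*

**Remark:** The rank increase cannot be omitted. Take $\mathcal X=\mathbb R^n$, constant $\sigma$, linear $f$ and globally Lipschitz $b$, so that $r_2=r_1$. If $f(x)=f(x')$, then $X_t+(1-t)(x'-x)$ has the same readings as $X$. It starts at $x'$ and solves (1) up to a drift error of at most $C\Delta$. By Girsanov's theorem, the raw series is already $(\alpha,C\alpha\Delta^2)$ RDP for $(\Delta,2)$-neighbors.

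### C. Mechanism Implementation

The mechanism runs a shadow copy of the loads, driven by their own noise, and steers each level toward the truth on a different time scale.

Assume that $r_1,\dots,r_{k-1}$ are constant near $x_*$. Choose coordinates $u=(u_1,\dots,u_k)$, in blocks, that map a neighborhood of $x_*$ onto a box. For $j<k$, require $u_{\le j}=(u_1,\dots,u_j)$ to consist of $r_j$ members of $\mathcal G_j$. The last block completes the coordinates. Thus $u_1=f$ when $k\ge2$. For $j<k$, every member of $\mathcal G_j$ is a function of $u_{\le j}$ on the box, since its other partial derivatives vanish.

In these coordinates, (1) becomes

$$dU_t=B(t,U_t)dt+S(U_t)dW^\circ_t, \tag{3}$$

where $W^\circ$ is a Brownian motion and $S$ is the lower triangular Cholesky factor of the diffusion matrix. The rows $S_j$ in block $j$ are determined by the covariation rates of $u_{\le j}$, and these rates belong to $\mathcal G_{j+1}$. Hence, near $u(x_*)$,

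$$|S_j(u)-S_j(u')|\le L\,|(u-u')_{\le j+1}|\quad(j<k),\qquad |S(u)-S(u')|\le L|u-u'|. \tag{4}$$

Matrix norms are Hilbert–Schmidt norms.

Take a small closed cube centered at $u(x_*)$. Extend $B$, $S$ and $F=f\circ u^{-1}$ to $\mathbb R^n$ by clamping each coordinate to the cube. This preserves (4), the Lipschitz bounds, and the bounds on $S$ and $S^{-1}$. Shrinking the cube makes the oscillation of $S$ as small as we wish without increasing these constants.

The mechanism reads $W^\circ$ from $X$ until $u(X)$ leaves the cube, and then continues $W^\circ$ with private coins. From now on, $U$ solves the extended equation (3). It equals $u(X)$ until the exit.

For a window length $T<1$, put

$$\tau_j=T^{2^{k-j}},\qquad\text{so that}\quad \tau_k=T,\quad \tau_j=\tau_{j+1}^2 .$$

Let $G(t)$ be diagonal, equal to $1/\tau_j+1/(T-t)$ on block $j<k$ and to $1/(T-t)$ on block $k$. A *profile of size $\mu$* is a Lipschitz function $m$ on $[0,T]$, with values in block $k$, such that $m(T)=0$ and $|\dot m|\le\mu/T$.

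**Algorithm 1: Shadow Construction**

*Input:* the process $U$ and a profile $m$.

1. Start at $Z_0=U_0+m(0)$, and write $w=Z-U-m$.
2. Set $\gamma=S(U)^{-1}[\dot m-Gw+B(t,U)-B(t,Z)]$ and $d\widetilde W=dW^\circ+\gamma\,dt$.
3. Solve $dZ=B(t,Z)dt+S(Z)d\widetilde W$.

*Output:* $F(Z_t)$ for $0\le t<T$.

**Lemma 1.** *Fix $p_0\ge2$. If the cube and $T$ are small enough, then for every profile of size $\mu$:*

*(i) $Z_t\to U_T$ as $t\uparrow T$, and $\mathbb E\sup_t|w_t|\le C\mu\sqrt T\,e^{C\mu^2/T}$;*

*(ii) the law of $\widetilde W$ has a positive density $\Lambda$ with respect to Wiener measure $\mathbb Q$, and $\mathbb E_{\mathbb Q}\Lambda^p\le e^{C\mu^2/T}$ for $|p|\le p_0$;*

*(iii) $\mathbb E\int_0^T|F(Z)-F(U)|^2dt\le C\tau_1^2e^{C\mu^2/T}$.*

**Remark:** The exponent has a simple source. A discrepancy at level $j+1$ changes only the volatility of level $j$. Feedback on the scale $\tau_j$ reduces its effect by the factor $\sqrt{\tau_j}$. With $T$ of order $s^2$, a displacement $s$ at level $k$ therefore reaches the meter with amplitude $s\cdot s^2\cdot s^4\cdots s^{2^{k-1}}=s^{2^k-1}$, and lasts for time $s^2$.

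The lower bounds rest on an attack that tolerates every smaller injection.

**Lemma 2.** *Fix $k$, a compact set $\mathcal K\subset\mathcal X$, and $\delta>0$. There is $C$ such that the following holds for all small $T$ with $1/T$ an integer. There are functionals $\hat g$, $g\in\mathcal G_k$, of a series on a window of length $T$. If the window starts in a state $x\in\mathcal K$, then with probability at least $1-\delta$,*

$$\max_{g\in\mathcal G_k}|\hat g(f(X)+N)-g(x)|\le C\sqrt T \tag{5}$$

*simultaneously for all $N$ with $\|N\|_{L^2}\le\tau_1$ on the window. If $k\ge2$, then (5) also holds with probability at least $1-\delta$ for each deterministic $N$ with $\|N\|_{L^2}\le\tau_1^{7/8}$.*

## IV. Mechanism against Load Disaggregation

We now protect a smooth quantity $\varphi(X_t)$, such as one appliance's load, throughout the horizon. The law of $X_0$ is arbitrary but fixed.

**Definition 4.** *(Depth) The function $\varphi$ has depth $k$ if there is an open set of full measure in $\mathcal X$ on which $r_1,\dots,r_k$ are locally constant, and on which $\nabla\varphi$ lies in the span of the gradients of $\mathcal G_k$ but not in that of $\mathcal G_{k-1}$.*

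Draw $t$ uniformly from $[0,1]$, independently of everything else. An *$\ell$-attack* receives $t$ and the whole series $Y$, and returns $\ell$ guesses. Its error is the distance from $\varphi(X_t)$ to the nearest guess. Lists are needed because, for instance, the meter cannot distinguish permutations of identical appliances.

**Theorem 3.** *Let $\varphi$ have depth $k$, and let $\delta>0$. The following statements hold for all sufficiently small $D$, with constants independent of $D$.*

*(a) For every $\ell$, some real-time mechanism of cost at most $D$ forces every $\ell$-attack to have error at least $cD^{1/(2^k-1)}$ with probability at least $1-\delta$.*

*(b) For some $\ell$, a single $\ell$-attack has error at most $CD^{1/(2^k-1)}$ with probability at least $1-\delta$ against every mechanism of cost at most $D$.*

*(c) If $k\ge2$, the bound in (b) improves to $CD^{1/(7\cdot2^{k-3}-1)}$ against independent mechanisms.*

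**Remark:** This is a guarantee on inference error, not an RDP guarantee. The mechanism repeats Algorithm 1 in consecutive windows with secret profiles.

## V. Case Studies

Let $f(x)=\sum_ix_i$ on a product of intervals. Let $\sigma$ be diagonal, with $\sigma_{ii}^2=a_i(x_i)$ positive and real analytic. The drift may couple the loads and contain a daily pattern, subject to Section II-A.

**Proposition 1.** *(i) If no $a_i$ is affine, then every load $x_i$ has finite depth, at most $3+\lceil\log_2n\rceil$.*

*(ii) If $a_i(x)=\lambda_ix^2$ on $(0,\infty)$, then $r_j=\min(n,2^{j-1})$ almost everywhere, and every load has depth exactly $1+\lceil\log_2n\rceil$.*

**Example:** Suppose that fluctuations are proportional to the load, as in (ii), and that $n$ is a power of two. Keeping an appliance uncertain to within a small $s$ then costs order $s^{2n-1}$. For two appliances, cost $D$ buys an error of order $D^{1/3}$. Independent noise buys at most order $D^{2/5}$, whatever its distribution or spectrum.

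## VI. Conclusion

For diffusion loads, the least injection is governed by the number of covariations that separate the secret from the meter. Beyond the first level, attaining it requires noise that depends on the data. This gives a precise form to the proposal of [1].

The constants in Theorems 2 and 3 are not sharp and are not uniform in $n$. We have not treated unknown models, degenerate noise, or jumps after time $0$, and we have not tested the mechanisms on measured data.

## Appendix

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and BDG for the Burkholder–Davis–Gundy inequality.

### A. Proof for Theorem 1

*Upper bound.* The Gaussian process $W_t-\xi\int_0^th$ is uncorrelated with $\xi\sim\mathcal N(0,1)$, hence independent of it. Its law does not depend on $x$. The release is a fixed function of this process and of $Y_0\sim\mathcal N(x,v)$. Its RDP parameter is therefore $\alpha\Delta^2/(2v)=\epsilon$.

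Since $\sigma\sqrt{2\tau}=\sqrt v$,

$$N_t=\sqrt v\,\xi\,(e^{-t/\tau}+O(\tau))+\int_0^t[b(r,Y_r)-b(r,X_r)]dr .$$

By Gronwall's inequality, the integral is $O(\sqrt v|\xi|\tau)$. The cost is $\sqrt v(\sqrt{\tau/2}+O(\tau))=(1+o(1))v/(2\sigma)$, as claimed.

*An estimation bound.* We show that any statistic $\psi$ of a private release satisfies

$$\sup_x\mathbb E_x(\psi-x)^2\ge(1-o(1))v. \tag{6}$$

Otherwise, along a sequence, the supremum is at most $\kappa^2v$ for some $\kappa\in(0,1)$. Fix $0<\eta<\min(1/2,1-\kappa)$ and put $\theta=\eta/\sqrt v$. Write $\mathbb E_xe^{i\theta(\psi-x)}=R_xe^{ia_x}$. This number is within $\eta$ of $1$, so $R_x\ge1-\eta$ and we may take $|a_x|\le\pi/6$.

Telescoping over a grid of spacing $\Delta$ gives a point $x$ with $a_{x+\Delta}-a_x\ge-O(\Delta)=-o(\theta\Delta)$. Let $\chi=\sin(\theta(\psi-x)-a_x)$. Then $\mathbb E_x\chi=0$, and

$$V:=\mathbb E_x\chi^2\le2(1-R_x)\le2\,\mathbb E_x[1-\cos\theta(\psi-x)]\le\eta^2\kappa^2 .$$

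Since $\theta\Delta=\eta\sqrt{2\epsilon/\alpha}\to0$,

$$\mathbb E_{x+\Delta}\chi=R_{x+\Delta}\sin(\theta\Delta+a_{x+\Delta}-a_x)\ge(1-\eta-o(1))\,\eta\sqrt{2\epsilon/\alpha}. \tag{7}$$

Hölder's inequality and RDP give

$$\log\mathbb E_{x+\Delta}e^{\lambda\chi}\le\tfrac{\alpha-1}{\alpha}\big(\epsilon+\log\mathbb E_xe^{\alpha\lambda\chi/(\alpha-1)}\big).$$

Take $\lambda=(\alpha-1)\sqrt{2\epsilon/\alpha}/(\eta\kappa)$ and expand both sides. We have $|\chi|\le1$, and its two variances differ by $o(1)$ by Pinsker's inequality. Thus

$$\lambda\,\mathbb E_{x+\Delta}\chi\le\frac{(\alpha-1)\epsilon}{\alpha}+\frac{\lambda^2V}{2(\alpha-1)}+o(\epsilon).$$

Hence $\mathbb E_{x+\Delta}\chi\le(\kappa+o(1))\eta\sqrt{2\epsilon/\alpha}$. This contradicts (7) and proves (6).

*Lower bounds.* Let $\rho$ be the probability density on $[0,1]$ proportional to $e^{-t/\tau'}$, and let $\psi=\int\rho Y$. Then

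$$\psi-x=\sigma\int\rho W+\int\rho N+O(\tau')\quad\text{in }L^2 .$$

The first term is centered, with variance $(1+o(1))\sigma^2\tau'/2$. For a mechanism of cost $D$, the second has mean square at most $(1+o(1))D^2/(2\tau')$.

With $\tau'=v/(2\sigma^2)$, the triangle inequality and (6) give $D\ge(1-o(1))v/(2\sigma)$. For an independent mechanism the two mean squares add, and $\tau'=v/\sigma^2$ gives $D\ge(1-o(1))v/\sigma$. ∎

### B. Proof for Lemma 1

We first prove an estimate that will be used twice.

**Lemma 3.** *Fix $\theta>0$. Let $m$ be a profile of size $\mu$. Suppose that $w_0=0$ and $dw=-Gw\,dt+H\,d\widetilde W$ on $[0,T)$, where $\widetilde W$ is a Brownian motion and*

$$|H|\le\min(\omega,L|w+m|),\qquad |H_j|\le L|(w+m)_{\le j+1}|\quad(j<k).$$

*Put $Q=\int_0^T|Gw|^2dt$. If $\omega$ and $T$ are small enough, then $w_t\to0$ as $t\uparrow T$, and for all $p\ge1$,*

$$\big\|\sup_t|w_t|\big\|_p\le C_p\mu\sqrt T,\qquad \|Q\|_p\le C_p\mu^2/T,\qquad \mathbb Ee^{\theta Q}\le e^{C\theta\mu^2/T}.$$

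*Proof for Lemma 3:* We have $d|w|^2\le|H|^2dt+2w\cdot H\,d\widetilde W$ and $|H|\le L(|w|+\mu)$. BDG and Gronwall's inequality give the first bound. In particular, $\|\sup|H|\|_p\le C_p\mu$.

Put $q_j=|w_j|^2/\tau_j^2$ for $j<k$, $q_k=|w|^2/(T-t)^2$, and $q=\sum_jq_j$. Then $|Gw|^2\le2q$. By Itô's formula and $\tau_j=\tau_{j+1}^2$, the drift of $|w_j|^2/\tau_j$ is at most

$$-2q_j+L^2(q_{j+1}+Tq)\quad(j\le k-2),\qquad -2q_j+2L^2(q_k+\mu^2/T^2)\quad(j=k-1).$$

Since $|m(t)|\le\mu(T-t)/T$, the drift of $|w|^2/(T-t)$ is at most $-q_k+2L^2(Tq_k+\mu^2/T)$.

Let $A=2L^2+2$ and

$$\Phi=\sum_{j<k}A^j\frac{|w_j|^2}{\tau_j}+A^k\frac{|w|^2}{T-t}.$$

For small $T$, the drift of $\Phi$ is at most $-q+C\mu^2/T^2$. Its martingale part $\mathcal M$ satisfies $d\langle\mathcal M\rangle\le C|H|^2q\,dt$. Since $\Phi\ge0$ and $\Phi_0=0$, the process $I_t=\int_0^tq$ obeys

$$I_t\le C\mu^2/T+\mathcal M_t. \tag{8}$$

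Choose $\omega$ so small that $8\theta^2\langle\mathcal M\rangle\le2\theta I$. Then (8) gives

$$2\theta I_t\le4\theta C\mu^2/T+4\theta\mathcal M_t-8\theta^2\langle\mathcal M\rangle_t .$$

The exponential of the last two terms is a supermartingale. As $Q\le2I_T$, this proves the exponential bound, and shows that $I_T$ has all moments. BDG and (8) now give

$$\|I_T\|_p\le C\mu^2/T+C_p\|\sup|H|\|_{2p}\,\|I_T\|_p^{1/2},$$

which proves the bound on $\|Q\|_p$. Finally, both integrals defining $w$ converge at $T$. The limit is zero because $\int_0^Tq_k<\infty$. ∎

Expressed through $\widetilde W$, Algorithm 1 reads

$$dZ=B(t,Z)dt+S(Z)d\widetilde W,\qquad dU=[B(t,Z)-\dot m+Gw]dt+S(U)d\widetilde W. \tag{9}$$

Consequently,

$$dw=-Gw\,dt+[S(Z)-S(U)]d\widetilde W. \tag{10}$$

Solve (9) on $[0,T)$ under $\mathbb Q$, where $\widetilde W$ is a Brownian motion. By (4), Lemma 3 applies to (10), with $\omega$ the oscillation of $S$. Since $|w|\le T|Gw|$,

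$$J:=\int_0^T|\gamma|^2dt\le C(Q+\mu^2/T). \tag{11}$$

For a small cube, Novikov's condition therefore holds for $\Lambda=\exp(\int\gamma\,d\widetilde W-J/2)$. Under $\Lambda\mathbb Q$, the process $W^\circ$ is a Brownian motion and $(U,Z)$ solves (3) and Algorithm 1. These equations have locally Lipschitz coefficients before time $T$. By uniqueness, $\Lambda\mathbb Q$ is the actual law.

Cauchy–Schwarz and the exponential supermartingale give $\mathbb E_{\mathbb Q}\Lambda^p\le(\mathbb E_{\mathbb Q}e^{(2p^2-p)J})^{1/2}$. Together with (11) and Lemma 3, this proves (ii).

If $k\ge2$, then $|F(Z)-F(U)|\le|w_1|\le\tau_1|Gw|$. If $k=1$, then $\tau_1=T$ and $|F(Z)-F(U)|\le C(T|Gw|+\mu)$. In both cases,

$$\int_0^T|F(Z)-F(U)|^2dt\le C\tau_1^2(Q+\mu^2/T).$$

Parts (i) and (iii) follow from Lemma 3, part (ii), and Cauchy–Schwarz. ∎

### C. Proof for Lemma 2

Multiply $b$ and $\sigma$ by a smooth, compactly supported cutoff equal to one near $\mathcal K$. Recompute the observables, regarded as formal expressions. Their values near $\mathcal K$ are unchanged, and the path on the window changes with probability $o(1)$. We may thus assume that all coefficients, observables and their derivatives in use are bounded. Shift the window to $[0,T]$.

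*Construction.* A level-$j$ cell is an interval $[i\tau_j,(i+1)\tau_j)$. For each such cell and each $g\in\mathcal G_j$, we construct a statistic $\hat g_i$ of the series in that cell. When $N=0$, it will satisfy

$$\hat g_i=g(X_{i\tau_j})+\sqrt{\tau_j}\,\xi_i+O(\tau_j). \tag{12}$$

Here the remainder is bounded surely, and $\xi_i$ is determined by the end of the cell. Given the past at the start of the cell, $\xi_i$ has mean zero and each of its moments is bounded by a constant. Equivalently, the error has conditional mean $O(\tau_j)$ and conditional $L^p$ norms $O(\sqrt{\tau_j})$.

By Itô's formula, any deterministic time average of $g(X)$ over the cell has this property. At level one, we take the average of the series.

For the induction, put $\tau=\tau_j$ and $M=\tau^{-1/2}=1/\tau_{j+1}$. A cell of level $j+1$ consists of $M$ cells of level $j$, which we number $0,\dots,M-1$. For $g\in\mathcal G_j$, average their statistics. This preserves (12). For $\Gamma(g,g')$, put $d_i=(\hat g_{i+1}-\hat g_i)/\sqrt\tau$, define $d_i'$ likewise, and use

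$$\frac1M\sum_{i=1}^{M-3}d_i\,(d'_{i-1}+d'_i+d'_{i+1}). \tag{13}$$

Let $\chi_i=\tau^{-1/2}\int_{\text{cell }i}\nabla g\cdot\sigma\,dW$. Up to $O(1/M)$, the two factors in (13) are

$$(\chi_i-\xi_i)+\xi_{i+1}\qquad\text{and}\qquad(\chi'_{i-1}-\xi'_{i-1})+\chi'_i+\chi'_{i+1}+\xi'_{i+2}.$$

The products of terms from the same cell are $\chi_i\chi_i'+\xi_{i+1}\chi'_{i+1}-\xi_i\chi_i'$, and the last two telescope. The products of terms from different cells form finitely many martingale difference sequences. The conditional mean of $\chi_i\chi_i'$ is $\Gamma(g,g')$ at the start of cell $i$, up to $O(\tau)$.

By BDG, (13) is therefore a time average of $\Gamma(g,g')(X)$, plus a centered term of order $M^{-1/2}$, plus a term of order $1/M$. These bounds hold in every conditional $L^p$. As $1/M=\tau_{j+1}$, this proves (12) at level $j+1$.

At level $k$ there is a single cell, whose statistic we call $\hat g$. Chebyshev's inequality gives (5) for $N=0$.

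*A good event.* Each $d_i$ is determined by the end of cell $i+1$, and has bounded moments given the past at the start of cell $i$. Split the indices into even and odd, and apply BDG with fourth moments. For a large constant $C_0$, we obtain $\mathbb P(M^{-1}\sum_id_i^2>C_0)\le CM^{-2}$.

There are at most $M$ cells of level $j+1$. With probability $1-O(T)$, we thus have $M^{-1}\sum_id_i^2\le C_0$ for all cells, levels and observables. This event does not involve $N$.

*Arbitrary injections.* Let $\beta_i\sqrt{\tau_j}$ be the largest change that $N$ causes in a statistic of the level-$j$ cell $i$. Put $E_j=\sum_i\beta_i^2$, summing over the whole window. Cauchy–Schwarz gives $E_1\le\|N\|_{L^2}^2/\tau_1^2$.

Let $E_{j,I}$ be the part of $E_j$ inside a cell $I$ of level $j+1$. On the good event, (13) changes by at most

$$C\big(\sqrt{E_{j,I}/M}+E_{j,I}/M\big).$$

An average changes by at most $\sqrt{\tau E_{j,I}/M}$. Square these bounds, divide by $\tau_{j+1}=1/M$, and sum over $I$:

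$$E_{j+1}\le C(E_j+E_j^2/M). \tag{14}$$

Thus $E_1\le1$ implies $E_k\le C$, which proves the first assertion.

*Deterministic injections.* Now $E_1\le\tau_1^{-1/4}=\sqrt M$, where $M=1/\tau_2$. The changes at level one are deterministic. The linear part of the change in (13) is therefore $M^{-1}\sum_ie_id_i$, with deterministic coefficients satisfying $\sum_ie_i^2\le CE_{1,I}$.

By orthogonality of martingale differences, and since $M\tau_1\le1$, its mean square is at most $CE_{1,I}/M^2$. Hence

$$\mathbb EE_2\le C(E_1+E_1^2)/M\le C .$$

Apply Markov's inequality, and then use (14) from level two onward. ∎

### D. Proof for Theorem 2

*(a)* Choose the cube for $p_0=8\alpha$ in Lemma 1, and let $\mathcal U$ correspond to the concentric cube of half the size. We choose a small constant $\eta$, then a large constant $K\ge1$, and put $T=Ks^2$.

Draw $\zeta\sim\mathcal N(0,\eta TI)$ in block $k$, and run Algorithm 1 with $m(t)=\zeta(1-t/T)$. After time $T$, release $f(\widehat X)$. Here $\widehat X$ solves (1), driven by the same $W$, from the state whose coordinates are $Z_T$ clamped to the cube. This mechanism is real-time.

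If $u(X)$ stays in the cube until $T$, then $\widehat X=X$. The opposite event has probability at most $Ce^{-c/T}$. Lemma 1, Cauchy–Schwarz and the fourth moment assumption bound the squared cost by

$$C\tau_1^2\,\mathbb Ee^{C|\zeta|^2/T}+Ce^{-c/T}\le C\tau_1^2,$$

provided that $\eta$ is small. Since $\tau_1=(Ks^2)^{2^{k-1}}$, the cost is as stated.

For privacy, note that the increments of $W$ after $T$ are independent of $(Z_0,\widetilde W)$. The release is a fixed randomized function of this pair, so it suffices to protect the pair.

For neighbors $x,x'$, the vector $y=u(x')-u(x)$ lies in block $k$ and $|y|\le C\Delta$. Take the reference law under which $Z_0=u(x)+\zeta$ and $\widetilde W$ is an independent Brownian motion. All expectations below refer to this law, and constants do not depend on $K$. The densities of the pair under $x$ and $x'$ are

$$R=\Lambda,\qquad R'=\Lambda'\exp\frac{\zeta\cdot y-|y|^2/2}{\eta T}.$$

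Primes refer to (9) with the same $Z$, initial state $u(x')$, and profile $(\zeta-y)(1-t/T)$. We have $|y|^2/T\le C\epsilon/K$. For small $\eta$, Lemma 1(ii) and Cauchy–Schwarz show that the moments of $R$ and $R'$ of all orders in $[-4\alpha,4\alpha]$ are bounded.

Subtracting the two equations (10) gives

$$d(w-w')=-G(w-w')dt+[S(U')-S(U)]d\widetilde W,\qquad U'-U=w-w'+y(1-t/T).$$

So Lemma 3 applies again, now to $w-w'$ with $\mu=|y|$. The definition of $\gamma$ gives

$$|\gamma-\gamma'|\le C\big(|y|/T+|G(w-w')|+(|w-w'|+|y|)\,|\gamma|\big).$$

By (11) and Lemma 3, $\int|\gamma|^2$ and $\int|\gamma'|^2$ have bounded moments of every order. It follows that $\|\int|\gamma-\gamma'|^2\|_8\le C|y|^2/T$. Moreover,

$$\log\Lambda-\log\Lambda'=\int(\gamma-\gamma')\,d\widetilde W-\tfrac12\int(\gamma-\gamma')\cdot(\gamma+\gamma')\,dt .$$

By BDG and Cauchy–Schwarz, and including the Gaussian factor, $z=\log(R/R')$ satisfies $\|z\|_4\le C|y|/\sqrt T$.

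Taylor's theorem gives $e^{\alpha z}-\alpha e^z+\alpha-1\le\alpha^2z^2(1+e^{\alpha z})$. Multiply by $R'$, take expectations, and use Hölder's inequality:

$$\mathbb E\,R^\alpha R'^{\,1-\alpha}\le1+\alpha^2\,\mathbb E\big[z^2(R'+R^\alpha R'^{\,1-\alpha})\big]\le1+C\epsilon/K .$$

Taking $K\ge C/(\alpha-1)$ proves RDP.

*(b)* The common level set of $\mathcal G_{k-1}$ through $x_*$ is locally a manifold. Since $r_k(x_*)>r_{k-1}(x_*)$, it contains a short unit-speed curve along which some $g\in\mathcal G_k$ has derivative at least $\kappa>0$.

Take $\lfloor\epsilon^{-1/2}\rfloor$ steps of length $\Delta$ along this curve. The endpoints $x,x'$ satisfy $|g(x)-g(x')|\ge\kappa s/2$. The Hellinger distance $(\int(\sqrt{dP}-\sqrt{dP'})^2)^{1/2}$ is at most $\sqrt\epsilon$ for each step. It is therefore at most $1$ between the endpoints, so their total variation distance is at most $\sqrt3/2<0.9$.

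Apply Lemma 2 with $\delta=0.04$ and the largest admissible $T$ for which $C\sqrt T<\kappa s/4$. If the cost were at most $\tau_1/10$, then $\|N\|_{L^2}\le\tau_1$ with probability at least $0.99$. The statistic $\hat g$ would identify either endpoint with probability at least $0.95$. This would force total variation at least $0.9$, a contradiction. Hence the cost exceeds $\tau_1/10\ge cs^{2^k}$.

*(c)* Condition on $N$ and repeat (b), using the second assertion of Lemma 2 and $\tau_1^{7/8}$ in place of $\tau_1$. ∎

### E. Proof for Theorem 3

Fix a small $\delta'>0$. By ellipticity, $X$ spends zero time in any null set. The open set in Definition 4 therefore contains a compact set $\mathcal K$ whose interior contains $X_t$ with probability at least $1-\delta'$.

Divide $[0,1]$ into windows of length $T$, and let $t^-$ be the start of the window containing $t$. By continuity, $\mathbb P(X_{t^-}\in\mathcal K)\ge1-2\delta'$ for small $T$.

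*(a)* Cover $\mathcal K$ by the half-size cubes of finitely many charts as in Lemma 1, with $p_0=2$. By the definition of depth, we can arrange that each cube has a coordinate direction $e$ in block $k$ with $|\partial_e\varphi|\ge\kappa>0$ throughout.

In each window that starts in $\mathcal K$, draw $\iota$ uniformly from $\{1,\dots,K\}$. Run Algorithm 1 with the profile

$$m_\iota(r)=\frac\iota K\sqrt{\eta T}\;\frac{\min(r,T-r)}T\,e,\qquad 0\le r\le T,$$

where $0<\eta\le1$. Release its output until the window ends or the load leaves the cube. At all other times release $f(X)$. By Lemma 1(iii), the squared cost is at most $C\tau_1^2/T=CT^{2^k-1}$. Choose the largest $T$, with $1/T$ an integer, for which this is at most $D^2$.

Condition on $t$ and on the past up to $t^-$. Outside an event of probability $4\delta'$, we have $X_{t^-}\in\mathcal K$ and $r=t-t^-\in[\delta'T,(1-\delta')T]$.

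Give the attacker this past and the shadow $Z$ in the current window. Except on the exit event, which has probability $o(1)$, $Z$ determines the release in the window and the true state at its end. The later release is generated from that state by fresh randomness. Up to an error $o(1)$ in probability, the guesses are thus a randomized function of $Z$ that does not otherwise depend on $\iota$.

Since $m_\iota(0)=0$, the law of $Z$ under $\mathbb Q$ does not depend on $\iota$. Lemma 1(ii) gives $\mathbb E_{\mathbb Q}(\Lambda-1)^2\le C\eta$. So the joint law of $(\iota,Z)$ is within $C\sqrt\eta$, in total variation, of a law under which they are independent.

Write $\varphi$ in the chart, and put $z_i=\varphi(Z_r-m_i(r))$ and $c'=\kappa\delta'\sqrt\eta/(5K)$. With probability $1-o(1)$, all these points lie in the cube, and the numbers $z_i$ are then at least $5c'\sqrt T$ apart. By Lemma 1(i), we also have $|\varphi(X_t)-z_\iota|\le C|w_r|\le c'\sqrt T$ with probability $1-o(1)$.

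An error below $c'\sqrt T$ therefore requires a guess within $2c'\sqrt T$ of $z_\iota$. Each guess is that close to at most one $z_i$. The probability of such an error is at most

$$\ell/K+C\sqrt\eta+4\delta'+o(1).$$

Choose $\delta'$, and then $\eta$ and $K$, to make this less than $\delta$. Finally, $\sqrt T\ge cD^{1/(2^k-1)}$.

*(b)* By the constant rank theorem, $\mathcal K$ is covered by finitely many sets, say $\ell$, on each of which $\varphi$ is a Lipschitz function of $(g)_{g\in\mathcal G_k}$. Extend these functions to globally Lipschitz ones. The attack evaluates all $\ell$ of them at the statistics $\hat g$ of the window containing $t$.

The expected value of $\int N^2$ over that window is at most $TD^2$. Choose the smallest admissible $T$ with $TD^2\le\delta'\tau_1^2$, so that $\sqrt T\le CD^{1/(2^k-1)}$. The injection in the window then has norm at most $\tau_1$ with probability at least $1-\delta'$.

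Lemma 2 holds simultaneously for all such injections, so their dependence on the path causes no difficulty. Also, $|\varphi(X_t)-\varphi(X_{t^-})|\le C\sqrt T$ with probability at least $1-\delta'$ when $X_{t^-}\in\mathcal K$. The error is therefore at most $C\sqrt T$ with probability at least $1-5\delta'$.

*(c)* Condition on $N$ and repeat (b) with the requirement $TD^2\le\delta'\tau_1^{7/4}=\delta'T^{7\cdot2^{k-3}}$. ∎

### F. Proof for Proposition 1

Every observable has the form $\sum_ig_i(x_i)$, and $\Gamma$ acts on the $i$th components by $(g,\tilde g)\mapsto a_ig'\tilde g'$. In this proof, primes denote derivatives. By analyticity, the ranks of $\mathcal G_j$ and of $\mathcal G_j\cup\{x_i\}$ are constant outside a closed null set.

*(i)* Fix $i$ and write $a=a_i$. Let $V_j$ be the span of $1$ and the $i$th components of $\mathcal G_j$. Let $d_j=\dim V_j-1$ be the dimension of the space of their derivatives.

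That space has a basis with distinct orders of vanishing at a given point. The products of basis elements have at least $2d_j-1$ distinct orders. Hence $d_{j+1}\ge2d_j-2$.

We claim that $d_3\ge3$. Since $a$ is not affine, both $\{1,x,a\}$ and $\{a,aa',aa'^2\}$ are independent subsets of $V_3$. If $d_3=2$, both are bases. Then $1/a=P(a')$ and $x/a=Q(a')$, where $1,P,Q$ is a basis of the polynomials of degree at most two.

On an interval where $z=a'$ is a coordinate, the identity $da=z\,dx$ becomes

$$-P'=z\,(Q'P-QP').$$

The Wronskian $Q'P-QP'$ is nonzero. So it must be constant, and $P$ must have degree two. Subtracting a multiple of $P$ from $Q$ leaves the Wronskian unchanged and gives $Q$ degree exactly one. The Wronskian then has degree two, a contradiction.

It follows that $d_j\ge2+2^{j-3}$ for $j\ge3$. Take $j=3+\lceil\log_2n\rceil$. The vector $(\partial_ig)_{g\in\mathcal G_j}$ depends only on $x_i$, and its values span a space of dimension at least $n$. Choosing $x_1,\dots,x_n$ in turn makes these $n$ vectors independent. Thus $r_j=n$ at one point, and hence almost everywhere.

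*(ii)* Put $g_p=\sum_i\lambda_i^{p-1}x_i^p$. Then $f=g_1$ and $\Gamma(g_p,g_q)=pq\,g_{p+q}$. The gradients of $\mathcal G_j$ therefore span the vectors $(P(\lambda_ix_i))_{i\le n}$ with $\deg P<2^{j-1}$.

Where the numbers $\lambda_ix_i$ are distinct, this span has dimension $\min(n,2^{j-1})$. It contains a coordinate vector exactly when a nonzero $P$ can have $n-1$ prescribed roots, that is, when $2^{j-1}\ge n$. ∎
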